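\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[sc]{mathpazo}
\usepackage[hmarginratio=1:1,top=30mm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[square]{natbib}
\usepackage{titlesec}
\titleformat{\section}[block]{\large\scshape\centering}{\thesection.}{1em}{}
\titleformat{\subsection}[block]{\large}{\thesubsection.}{1em}{}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\VMO}{\mathrm{VMO}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fin}{\hfill$\square$\medskip}
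\newcommand{\apx}[2]{\subsection*{#1\quad\textit{#2}}}

\title{\textbf{Necessary and sufficient mixing conditions for linear processes with regular non-Gaussian innovations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which linear processes are mixing, when the filter is any square summable two-sided sequence and the i.i.d.\ innovations are non-Gaussian and regular. If the innovations have a finite fourth moment and finite Fisher information, the process is absolutely regular if and only if its transfer function is $Pe^g$, where $P$ is a trigonometric polynomial and $g$ is a complex function whose Fourier coefficients satisfy $\sum|j||g_j|^2<\infty$. If their density is $e^{-V}$, with $V''$ continuous and bounded, and satisfies a Poincar\'e inequality, the process is strongly mixing if and only if the same factorization holds with $g$ of vanishing mean oscillation. These are non-Gaussian counterparts of the Ibragimov--Solev and Helson--Sarason theorems, in which only the modulus of the transfer function matters. Among laws with finite variance, the first criterion fails whenever the Fisher information is infinite, and the second whenever there is no exponential moment.

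Under finite Fisher information we also bound the absolute regularity coefficients. For smooth enough transfer functions and long enough blocks, this carries uniform central limit theorems for measurable cluster functionals over from independent blocks to the linear process.
\end{abstract}

\section{Introduction}

\citet{DR} proved uniform central limit theorems (CLT) for empirical processes of cluster functionals of absolutely regular ($\beta$-mixing) sequences. \citet{DG} proposed to replace this hypothesis by the $\tau$-dependence of \citet{DP}, because some very simple models are not mixing. The change has a cost. Absolute regularity gives a coupling in total variation, which applies to every measurable functional, while $\tau$-dependence gives a coupling in mean distance. One would therefore like to know exactly which models lie outside the mixing theory.

We study this question for the basic family of examples in \citep{DG}, the linear processes
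\begin{equation}\label{lin}
X_t=\sum_{j\in\ZZ}a_j\xi_{t-j},\qquad A(z)=\sum_{j\in\ZZ}a_jz^j\quad(|z|=1),
\end{equation}
where the $\xi_i$ are i.i.d.\ and $A$ is the transfer function. The family contains the autoregression $X_t=(X_{t-1}+\xi_t)/b$ driven by uniform $b$-adic digits, which is not strongly mixing (see \citep{And} for $b=2$). There the obstruction is the discreteness of the noise. We ask which obstructions remain when the noise is smooth.

For Gaussian innovations the answer is classical. The process is strongly mixing if and only if
\begin{equation}\label{gauss}
|A|=|P|\,e^{g},
\end{equation}
with $P$ a polynomial and $g$ a real function of vanishing mean oscillation \citep{HS,Sar}. By a theorem of Ibragimov and Solev, it is absolutely regular if and only if \eqref{gauss} holds with $\sum|j||g_j|^2<\infty$. See \citep{IR}, and \citep{Pel} for the treatment by Hankel operators.

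For non-Gaussian innovations, the general results known to us are sufficient conditions \citep{Gor,Wit,PT}; see also \citep{Dou}. They ask for summable coefficients with some extra decay, and for an invertible filter. For instance, when $a_j$ is of order $j^{-\gamma}$, the bound of \citet{PT} needs $\gamma>2$. On the other hand, these results ask less of the noise than we shall. Recent work on extremes of linear processes avoids mixing altogether \citep{BZ,SOS}.

We prove that, for regular non-Gaussian innovations, the exact conditions are obtained by \emph{removing the absolute values in \eqref{gauss}} and letting $g$ be complex. No causality, invertibility or summability is assumed. So the phase of the filter has to be as regular as its modulus. In particular, there are $\tau$-dependent causal processes which are $m$-dependent when the noise is Gaussian, and which are not strongly mixing for any other noise with four moments.

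The phase is known to be identifiable from non-Gaussian data \citep{LR}. To show that it obstructs mixing, we use the failure of Stein's identity to build nonlinear functions of the past that predict linear functions of the remote future. For sufficiency, we write the past and the future as small perturbations of two independent halves of the noise. Absolute regularity then follows from two applications of a translation estimate in the manner of \citet{She}. Strong mixing needs a dimension-free bound on a maximal correlation. We obtain it by inverting a diffusion generator, as in the covariance representation of \citet{HeS}.

Section 2 contains the definitions and the assumptions. Section 3 gives the two characterizations, shows that the assumptions on the noise cannot be dropped, and ends with the application to cluster functionals. Examples are in Section 4. The facts we need from harmonic analysis, and all the proofs, are in the Appendix.

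\section{Basic definitions and notations}

\subsection{Linear processes and mixing coefficients}

Throughout, $(\xi_i)_{i\in\ZZ}$ are i.i.d.\ real random variables with $\EE\xi_0=0$ and $\EE\xi_0^2=1$. The filter $(a_j)_{j\in\ZZ}$ is real, $0<\sum a_j^2<\infty$, and $X=(X_t)_{t\in\ZZ}$ is given by \eqref{lin}.

For $\sigma$-fields $\mc A$ and $\mc B$, let $\alpha(\mc A,\mc B)$ be the supremum of $|\PP(G\cap G')-\PP(G)\PP(G')|$ over $G\in\mc A$ and $G'\in\mc B$. Let $\beta(\mc A,\mc B)$ be the total variation distance (the supremum over events) between the joint law on $\mc A\otimes\mc B$ and the product of its marginals. Let $\rho(\mc A,\mc B)$ be the maximal correlation between $L^2(\mc A)$ and $L^2(\mc B)$. We write $\alpha(n)$, $\beta(n)$, $\rho(n)$ when
$$\mc A=\sigma(X_t:t\le0),\qquad \mc B=\sigma(X_t:t\ge n).$$
The process is \textbf{strongly mixing}, \textbf{absolutely regular} or \textbf{$\rho$-mixing} if the corresponding sequence tends to zero. The three sequences are non-increasing, $\alpha\le\beta$ and $\alpha\le\rho$; see \citep{Bra}.

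\subsection{The filter and its two phases}

Let $\TT$ be the unit circle with normalized Lebesgue measure. We write $f_j$ for the Fourier coefficients of $f$, $\tilde f$ for its harmonic conjugate, and $H^p$ for the Hardy spaces. The Sobolev space $W^s$ consists of the $f\in L^2(\TT)$ with $\sum|j|^{2s}|f_j|^2<\infty$. The space $\VMO$ consists of the $f\in L^1(\TT)$ such that the mean of $|f-f_I|$ over an arc $I$ tends to zero uniformly with the length of $I$, where $f_I$ is the mean of $f$ over $I$. Functions in both spaces may be complex.

We consider two conditions on the filter. In both, $P(z)=\sum_{|j|\le q}P_jz^j$ is a non-zero trigonometric polynomial, which may vanish at points of $\TT$.
\begin{itemize}
\item[\textbf{(F.1)}] $A=Pe^g$ for some $P$ and some $g\in\VMO$.
\item[\textbf{(F.2)}] $A=Pe^g$ for some $P$ and some $g\in W^{1/2}$.
\end{itemize}
Condition (F.2) implies (F.1), and (F.1) implies $\log|A|\in L^1$. Whenever $\log|A|\in L^1$, we define the outer factor $h$ and the two \textbf{phases} $u$ and $w$ by
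\begin{equation}\label{phases}
h=\exp\big(\log|A|+i\,\widetilde{\log|A|}\big),\qquad u=A/h,\qquad w=A/\bar h .
\end{equation}
The phases have modulus one and real Fourier coefficients. The filter is \textbf{causal} if $A\in H^2$, and then $u$ is the inner factor of $A$. It is \textbf{outer}, or of minimum phase, if $A=\pm h$.

\subsection{The innovations}

Each result below uses some of the following assumptions.
\begin{itemize}
\item[\textbf{(I.1)}] $\xi_0$ is not Gaussian and $\EE\xi_0^4<\infty$.
\item[\textbf{(I.2)}] $\xi_0$ has an absolutely continuous density $p$ with finite Fisher information $\mc I=\int_{\{p>0\}} p'^2/p$.
\item[\textbf{(I.3)}] $\xi_0$ has a density $e^{-V}$ with $V\in C^2(\RR)$ and $|V''|\le M$, and there is $\kappa<\infty$ such that $\Var f(\xi_0)\le\kappa\,\EE f'(\xi_0)^2$ for all Lipschitz $f$.
\end{itemize}
The Poincar\'e inequality in (I.3) implies an exponential moment, so every non-Gaussian law with (I.3) satisfies (I.1). The inequality holds if $\liminf_{|x|\to\infty}V'(x)\operatorname{sign}(x)>0$.

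After standardization, (I.3) is satisfied by the logistic law, and by the sum of any bounded variable and an independent non-degenerate Gaussian one. The Laplace law and the Student laws with more than four degrees of freedom satisfy (I.1) and (I.2).

\section{Mixing theorems for linear processes}

\subsection{Absolute regularity}

We start with the notion used in the theory of cluster functionals.

\begin{theo}\label{thB}\
\begin{itemize}
\item[(i)] Suppose that (I.1) holds or that the filter is outer. If $X$ is absolutely regular, then (F.2) holds.
\item[(ii)] Suppose that (I.2) and (F.2) hold. Then $X$ is absolutely regular, and for all $m\ge0$,
\begin{equation}\label{rate}
\beta(2m+1)\le3\sqrt{\mc I}\,\bigg[\Big(\sum_{j>m}j\,u_{-j}^2\Big)^{1/2}+\Big(\sum_{j>m}j\,w_j^2\Big)^{1/2}\bigg].
\end{equation}
\end{itemize}
In particular, under (I.1) and (I.2), $X$ is absolutely regular if and only if (F.2) holds.
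\end{theo}

Part (i) needs no density. In part (ii), the assumption on the noise is the weakest possible.

\begin{prop}\label{prF}
Suppose that (I.2) fails. Then there is an outer filter satisfying (F.2), with $\sum|a_j|<\infty$ and with no zero in the closed unit disc, for which $X$ is not absolutely regular.
\end{prop}

\begin{rem}\rm
For outer filters, Theorem \ref{thB} and Proposition \ref{prF} use two moments only. Together they say that a law with finite variance has the same absolutely regular outer filters as the Gaussian law if and only if its Fisher information is finite.
\end{rem}

\subsection{Strong mixing}

\begin{theo}\label{thA}\
\begin{itemize}
\item[(i)] Suppose that (I.1) holds or that the filter is outer. If $X$ is strongly mixing, then (F.1) holds.
\item[(ii)] Suppose that (I.3) and (F.1) hold. Then $X$ is $\rho$-mixing.
\end{itemize}
In particular, for non-Gaussian innovations satisfying (I.3), strong mixing, $\rho$-mixing and (F.1) are equivalent.
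\end{theo}

Here a smooth density is not enough: the tails have to be light.

\begin{prop}\label{prE}
Suppose that $\EE e^{\delta|\xi_0|}=\infty$ for all $\delta>0$. Then there is an outer filter $A=e^g$, with $g$ continuous, for which $X$ is not strongly mixing.
\end{prop}

The conditions take a simpler form in two common situations. By the Gaussian version of $X$ we mean the process with the same filter and Gaussian innovations.

\begin{coro}\label{coC}
Let the filter be causal and let $\xi_0$ be non-Gaussian. Under (I.1) and (I.2), $X$ is absolutely regular if and only if its Gaussian version is absolutely regular and the inner factor of $A$ is a finite Blaschke product. Under (I.3), the same statement holds for strong mixing.
\end{coro}

\begin{coro}\label{coN}
Let $A$ be continuous and without zeros on $\TT$.
\begin{itemize}
\item[(i)] Under (I.3), $X$ is $\rho$-mixing.
\item[(ii)] Under (I.1) and (I.2), $X$ is absolutely regular if and only if $\sum|j|a_j^2<\infty$.
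\item[(iii)] Under (I.2), if $A\in W^s$ with $s>1/2$, then $\beta(n)=o(n^{1/2-s})$. The same holds if $A$ is multiplied by a non-zero trigonometric polynomial with real coefficients.
\end{itemize}
\end{coro}

Thus, under (I.2), a transfer function without zeros on $\TT$ and with $a_j=O(|j|^{-\gamma})$, $\gamma>1$, gives $\beta(n)=O(n^{1-\gamma+\eps})$ for every $\eps>0$.

\begin{rem}\rm
With Gaussian innovations, $A$ and $h$ define processes with the same law. Applying the two theorems to $h$ gives back the classical criteria \eqref{gauss}. We do not know whether the fourth moment in (I.1) is needed. We do not characterize strong mixing for heavy-tailed noise, and we do not treat infinite variance.
\end{rem}

\subsection{Application: empirical processes of cluster functionals}

Fix $d\ge1$, thresholds $t_n$ and scales $\sigma_n>0$. As in \citep{DR,DG}, consider the vectors of $d$ consecutive excesses
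$$X_{n,i}=\Big(\big((X_{i+k}-t_n)/\sigma_n\big)_+\Big)_{0\le k<d},\qquad v_n=\PP\{X_{n,1}\ne0\}.$$
Let $Y_{n,j}=(X_{n,i})_{(j-1)r_n<i\le jr_n}$ for $1\le j\le m_n=[n/r_n]$, and let $Y'_{n,j}$ be this block without its last $l_n$ entries. Let $\mc F$ be a countable class of cluster functionals, that is, of measurable functions of a block which vanish on null blocks and ignore its initial and final zeros. We assume $\EE\sup_{f\in\mc F}f(Y_{n,1})^2<\infty$ for each $n$, and set
$$Z_n(f)=\frac1{\sqrt{nv_n}}\sum_{j=1}^{m_n}\big(f(Y_{n,j})-\EE f(Y_{n,j})\big),\qquad f\in\mc F.$$
Let $Z_n^*$ be the same process built from $m_n$ independent copies of $Y_{n,1}$. We use the following conditions.
\begin{itemize}
\item[\textbf{(B.1)}] $l_n\to\infty$, $l_n=o(r_n)$, $r_nv_n\to0$ and $nv_n\to\infty$.
\item[\textbf{(B.2)}] $\Var\big(f(Y_{n,1})-f(Y'_{n,1})\big)=o(r_nv_n)$ for every $f\in\mc F$.
\end{itemize}

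\begin{coro}\label{coZ}
Suppose that (I.2), (B.1) and (B.2) hold, that the filter is as in Corollary \ref{coN}(iii), and that $n=O(r_nl_n^{s-1/2})$. If $Z_n^*$ converges weakly in $\ell^\infty(\mc F)$ to a tight Gaussian process, then $Z_n$ converges weakly to the same process.
\end{coro}

The convergence of $Z_n^*$ is a question on independent summands, settled by the usual Lindeberg, covariance and entropy conditions \citep[Section 2.11]{VW}. The blocking argument is that of \citet{DR}; the new input is \eqref{rate}. The functionals need no continuity, and the filter may be two-sided or non-invertible.

\section{Examples}

\subsection{A $\tau$-dependent process that no smoothing makes mixing}

The autoregression of the introduction has $A(z)=1/(b-z)$, which satisfies (F.2). If an arbitrarily small Gaussian noise is added to the digits, it becomes absolutely regular and $\rho$-mixing. Consider instead, for an integer $m\ge0$, the causal filter
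$$A(z)=(1-z)^m\exp\Big(-\frac{1+z}{1-z}\Big).$$
Since $|A|=|1-z|^m$ on $\TT$, the Gaussian version is $m$-dependent, and it is i.i.d.\ when $m=0$. But the inner factor is not a finite Blaschke product, so (F.1) fails (see A.8). By Theorem \ref{thA}(i), \emph{the process is not strongly mixing for any non-Gaussian noise with a finite fourth moment}.

At $z=e^{it}$ the exponential equals $\exp(-i\cot(t/2))$, and its $k$-th derivative is $O(|t|^{-2k})$. Hence $A\in C^k(\TT)$ when $m>2k$. Replacing the innovations up to time $0$ by independent copies bounds the $\tau$-coefficients by $(2\sum_{j\ge l}a_j^2)^{1/2}=o(l^{-k})$. So any polynomial rate of $\tau$-dependence occurs in this family.

\subsection{Strong mixing without absolute regularity}

Let $A(z)=1+\frac14\sum_{k\ge1}2^{-k/2}z^{2^k}$. The coefficients are summable and $|A-1|<1$, but $\sum ja_j^2=\infty$. With logistic innovations, Corollary \ref{coN} shows that $X$ is $\rho$-mixing and is not absolutely regular.

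\subsection{Fractional filters}

Let $A(z)=(1-z)^{-\delta}$, where $\delta<1/2$ is not an integer. This filter is outer, and $w(e^{it})=e^{-i\delta(t-\pi)}$ for $0<t<2\pi$. The function $w$ has a jump at $z=1$, so it is not in $\VMO$. By Theorem \ref{thA}(i) and Lemma \ref{lePh} below, $X$ is not strongly mixing for any noise with finite variance. The Gaussian case is well known.

\section*{Appendix. Hankel operators and proofs}

\apx{A.1.}{Some facts on $\VMO$ and $W^{1/2}$}

Let $\mc X$ denote either $\VMO$ or $W^{1/2}$. For $f\in L^\infty(\TT)$, define the Hankel matrices
$$\Gamma_f^+=(f_{k+l+1})_{k,l\ge0},\qquad\Gamma_f^-=(f_{-k-l-1})_{k,l\ge0}.$$
We use three classical facts.
\begin{itemize}
\item[\textbf{(V.1)}] $W^{1/2}\subset\VMO$. The space $\mc X$ is stable under harmonic conjugation and under composition with Lipschitz maps, and $\mc X\cap L^\infty$ is an algebra. If $g\in\VMO$, then $e^{|g|}\in L^p$ for all $p<\infty$.
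\item[\textbf{(V.2)}] Every function of modulus one in $\mc X$ is $z^ke^{i\chi}$, with $k\in\ZZ$ and $\chi\in\mc X$ real.
\item[\textbf{(V.3)}] For $f\in L^\infty$, the operators $\Gamma^+_f$ and $\Gamma_f^-$ are both compact if and only if $f\in\VMO$. They are both Hilbert--Schmidt if and only if $f\in W^{1/2}$.
\end{itemize}
For (V.1) and (V.3), which contains Hartman's theorem, see \citep{Sar,Pel}. The rules for $W^{1/2}$ come from Douglas' formula
\begin{equation}\label{doug}
\sum_j|j||f_j|^2=\iint_{\TT^2}\frac{|f(z)-f(z')|^2}{|z-z'|^2}.
\end{equation}
For (V.2), see \citep{BN,BBM} and \citep[Chapter 7]{Pel}.

The next lemma is a variant of the usual last step in the proof of the Helson--Sarason theorem.

\begin{lem}\label{lePh}
We have $A=Pe^g$ with $g\in\mc X$ if and only if $\log|A|\in L^1$ and $u,w\in\mc X$.
\end{lem}

\noindent\textit{Proof.} The definitions \eqref{phases} make sense for complex coefficients and are multiplicative in $A$. The phases of $e^g$ are $\exp(i(\operatorname{Im}g\mp\widetilde{\operatorname{Re}g}))$, which lie in $\mc X$. The phases of a factor $z-\zeta$ are smooth: this is clear if $|\zeta|\ne1$, and if $|\zeta|=1$ they are $-\zeta$ and $z$. So the phases of $P$ are smooth. This proves one implication.

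Conversely, (V.2) gives $u=z^le^{i\psi}$ and $h/\bar h=w\bar u=z^ke^{i\chi}$, with $\psi,\chi\in\mc X$ real. The function $h_1=\exp((-\tilde\chi+i\chi)/2)$ is outer, $1/h_1\in H^2$ by (V.1), and $h_1/\bar h_1=e^{i\chi}$. Hence $q=h/h_1$ belongs to $H^1$ and $q=z^k\bar q$. Its Fourier coefficients vanish outside $[0,k]$, so it is a polynomial. Finally $A=z^lq\exp(i\psi+(-\tilde\chi+i\chi)/2)$. \fin

\apx{A.2.}{The past and the future as subspaces of $\ell^2$}

Let $\ell^2=\ell^2(\ZZ;\RR)$, with norm $|\cdot|$ and canonical basis $(e_i)$. The map $f\mapsto\xi(f)=\sum f_i\xi_i$ is an isometry into $L^2(\PP)$. For a closed subspace $E$, let $\sigma(E)$ be the completed $\sigma$-field generated by the $\xi(f)$, $f\in E$.

We have $X_t=\xi(x_t)$ with $x_t=(a_{t-i})_i$. Let $E_m^-$ and $E_m^+$ be the closed spans of $\{x_t:t\le m\}$ and $\{x_t:t\ge m\}$. They generate the past and the future $\sigma$-fields of $X$. We use the following orthogonal projections:
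\begin{itemize}
\item $J_-$ and $J_+$, onto the coordinates $i\le0$ and $i\ge1$;
\item $\Pi$, onto $E_0^-$, and $Q=\Id-\Pi$;
\item $R_n$, onto $E_n^+$, for $n\ge1$.
\end{itemize}
Note that $R_1-R_n$ has finite rank.

Suppose that $\log|A|\in L^1$. Identify $e_i$ with $z^{-i}$, so that $x_t$ becomes $z^{-t}A=z^{-t}uh=z^{-t}w\bar h$. By Beurling's theorem, the polynomial multiples of $h$ are dense in $H^2$. Hence the vectors $(u_{t-i})_i$, $t\le m$, form an orthonormal basis of $E_m^-$, and the vectors $(w_{t-i})_i$, $t\ge m$, form one of $E_m^+$. When $t$ runs over $\ZZ$, each family is an orthonormal basis of $\ell^2$. In these bases,
\begin{equation}\label{hank}
QJ_-,\quad R_1J_-,\quad(\Id-R_1)J_+\qquad\text{have the matrices}\qquad\Gamma_u^+,\quad\Gamma_w^+,\quad\Gamma_w^- .
\end{equation}
Moreover, for fixed $n$,
\begin{equation}\label{cd}
d_i:=|Qe_i|^2=\sum_{j>-i}u_j^2\to0,\qquad c_i:=|R_ne_i|^2=\sum_{j\ge n-i}w_j^2\to0\qquad(i\to-\infty).
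\end{equation}
If the filter is outer, then $u=\pm1$, $\Pi=J_-$ and $Q=J_+$.

The reversed process $(X_{-t})$ is linear, with the same innovation law and the same mixing coefficients. Its transfer function is $\bar A$ and its phases are $(\bar w,\bar u)$. So \emph{time reversal replaces $(\Gamma_u^+,\Gamma_w^+)$ by $(\Gamma_w^-,\Gamma_u^-)$}.

\apx{A.3.}{Subspaces close to the two halves of the noise}

\begin{lem}\label{leS}
Let $E,F$ be closed subspaces of $\ell^2$ with $\eps:=\max(\|J_+|_E\|,\|J_-|_F\|)<1/3$.
\begin{itemize}
\item[(a)] Under (I.2), $\beta(\sigma(E),\sigma(F))\le2\sqrt{\mc I}\,\big(\|J_+|_E\|_{\HS}+\|J_-|_F\|_{\HS}\big)$.
\item[(b)] Under (I.3), $\rho(\sigma(E),\sigma(F))\le3\eps\sqrt{1+2M\kappa}$.
\end{itemize}
\end{lem}

\noindent\textit{Proof. Reduction to finite dimension.} By martingale convergence, both coefficients are suprema over finite-dimensional subspaces of $E$ and $F$. For such subspaces, truncate the vectors of a basis to the coordinates $[-N,N]$. As $N\to\infty$, the norms in the statement converge, and the associated random vectors converge jointly in law. Both $\beta$ and $\rho$ are lower semicontinuous under this convergence, since they can be computed with bounded continuous test functions.

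We may therefore work in $\RR^{N_-}\times\RR^{N_+}$, with $\xi=(\xi^-,\xi^+)$ of law $\mu$. For $f\in E$ we have $|J_-f|^2\ge\frac89|f|^2$. So $J_+f=B^{\top}J_-f$ for a matrix $B$, with $B^\top$ taken to be zero on $(J_-E)^\perp$. The operator and Hilbert--Schmidt norms of $B$ are at most $\sqrt{9/8}$ times those of $J_+|_E$. Define $C$ from $F$ in the same way. Then
$$\sigma(E)\subset\sigma(U),\quad\sigma(F)\subset\sigma(U'),\qquad U=\xi^-+B\xi^+,\quad U'=\xi^++C\xi^-,$$
and $\|CB\|\le1/8$.

\medskip\noindent\textit{Proof of (a).} The variables $(p'/p)(\xi_i)$ are i.i.d., centered, with variance $\mc I$. Hence the derivative of a product density in a direction $y$ has $L^1$ norm at most $\sqrt{\mc I}\,|y|$. It follows that translation by $y$ moves the product law by at most $\frac12\sqrt{\mc I}\,|y|$ in total variation.

Put $D=(\Id-CB)^{-1}C$, so that $\|D\|_{\HS}\le\frac87\|C\|_{\HS}$. Since $U'=(\Id-CB)(\xi^++DU)$, we may replace $U'$ by $\xi^++DU$. Now
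$$(U,\xi^++DU)=S_2S_1\xi,\qquad S_1(x,y)=(x+By,y),\quad S_2(x,y)=(x,y+Dx).$$
Conditioning on $\xi^+$ shows that $S_1$ moves $\mu$ by at most $\frac12\sqrt{\mc I}\,\EE|B\xi^+|\le\frac12\sqrt{\mc I}\,\|B\|_{\HS}$. The same argument applies to $S_2$. So $S_2S_1$ moves $\mu$ by at most
$$\eta=\tfrac12\sqrt{\mc I}\,\big(\|B\|_{\HS}+\|D\|_{\HS}\big).$$
A law within $\eta$ of a product law is within $3\eta$ of the product of its own marginals. Since $\frac32\cdot\frac87\sqrt{9/8}<2$, this proves (a).

\medskip\noindent\textit{Proof of (b).} Norms and inner products of functions are taken in $L^2(\mu)$, with the Hilbert--Schmidt norm for matrix values. For a vector field $Z\in C_c^1$, put $\delta Z=\sum_i(V'(x_i)Z_i-\partial_iZ_i)$. The operator $\delta$ is the adjoint of $\nabla$. For $Z\in C_c^2$ we have $\partial_j\delta Z=\delta(\partial_jZ)+V''(x_j)Z_j$, and two integrations by parts give
\begin{equation}\label{boch}
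\|\delta Z\|^2=\int\Big(\sum_{i,j}\partial_iZ_j\,\partial_jZ_i+\sum_iV''(x_i)Z_i^2\Big)d\mu .
\end{equation}
By approximation this holds for $Z\in C_c^1$.

For $\phi\in C_c^2$ let $L\phi=\delta\nabla\phi$, and write $L=L_-+L_+$ according to the two groups of variables. The Poincar\'e inequality holds for $\mu$ with the same constant $\kappa$. Together with \eqref{boch}, it gives
\begin{equation}\label{three}
\|\delta Z\|^2\le\|\nabla Z\|^2+M\|Z\|^2,\quad\ \|\nabla^2\phi\|^2\le\|L\phi\|^2+M\|\nabla\phi\|^2,\quad\ \|\nabla\phi\|^2\le\kappa\|L\phi\|^2 .
\end{equation}

Multiplication by the square root of the density of $\mu$ preserves $C_c^2$ and turns $L$ into $-\Delta+\sum_i(V'(x_i)^2/4-V''(x_i)/2)$. This potential is continuous and bounded below, so $L$ is essentially self-adjoint on $C_c^2$ \citep[Theorem X.28]{RS}. The same holds in each group of variables. The resulting operators $L_-$ and $L_+$ are non-negative and act on different tensor factors, and their sum is the closure of $L$. On the space $L^2_0$ of centered functions, $L\ge1/\kappa$. Consequently $L(C_c^2)$ is dense in $L_0^2$, the operator $\Lambda=L_+L^{-1}$ is bounded and self-adjoint on $L_0^2$, and $\Id-\Lambda=L_-L^{-1}$.

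Let $f\in L_0^2$ be a function of $x+By$, and let $\phi\in C_c^2$. The field $Z=(-B\nabla_+\phi,\nabla_+\phi)$ is tangent to the affine subspaces on which $x+By$ is constant. Integrating along these subspaces first gives $\langle f,\delta Z\rangle=0$. Therefore
$$\langle\Lambda f,L\phi\rangle=\langle f,L_+\phi\rangle=\big\langle f,\delta(B\nabla_+\phi,0)\big\rangle .$$
By \eqref{three}, with $K=\sqrt{1+2M\kappa}$,
$$\|\delta(B\nabla_+\phi,0)\|^2\le\|B\|^2\big(\|\nabla^2\phi\|^2+M\|\nabla\phi\|^2\big)\le K^2\|B\|^2\|L\phi\|^2 .$$
Hence $\|\Lambda f\|\le K\|B\|\|f\|$. In the same way, $\|(\Id-\Lambda)g\|\le K\|C\|\|g\|$ if $g\in L_0^2$ is a function of $y+Cx$. We conclude that
$$|\langle f,g\rangle|\le|\langle\Lambda f,g\rangle|+|\langle f,(\Id-\Lambda)g\rangle|\le K(\|B\|+\|C\|)\|f\|\|g\|,$$
which gives (b). \fin

\apx{A.4.}{Proof of Theorems \ref{thB}(ii) and \ref{thA}(ii)}

Take $E=E^-_{-m}$ and $F=E^+_{m+1}$. By stationarity, their coefficients are $\beta(2m+1)$ and $\rho(2m+1)$. By A.2, the matrices of $J_+|_E$ and $J_-|_F$ are $\Gamma_u^-$ and $\Gamma_w^+$ without their first $m$ columns.

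Under (F.1), $\Gamma_u^-$ and $\Gamma_w^+$ are compact, by Lemma \ref{lePh} and (V.3). So the norms of $J_+|_E$ and $J_-|_F$ tend to zero as $m\to\infty$, and Lemma \ref{leS}(b) gives $\rho(n)\to0$.

Under (F.2), we have $u,w\in W^{1/2}$. The squared Hilbert--Schmidt norms of $J_+|_E$ and $J_-|_F$ are $\sum_{j>m}(j-m)u_{-j}^2$ and $\sum_{j>m}(j-m)w_j^2$. If both norms are less than $1/3$, Lemma \ref{le‍S}(a) gives \eqref{rate}. Otherwise \eqref{rate} is trivial, because $\mc I\ge1$ by the Cram\'er--Rao inequality. \fin

\apx{A.5.}{Proof of Theorem \ref{thA}(i)}

We first draw the linear consequences of strong mixing. They use two moments only. Put
$$\gamma(n)=\sup\big\{\|\EE(\xi(f)\,|\,\sigma(E_0^-))\|_2:\ f\in E_n^+,\ |f|\le1\big\}.$$

\begin{lem}\label{leL}
If $X$ is strongly mixing, then $\gamma(n)\to0$, $\log|A|\in L^1$, and the operators $\Pi R_n$ and $Q-R_n$ are compact for all $n\ge1$. If moreover $\Pi R_n$ is Hilbert--Schmidt for some $n$, then $Q-R_n$ is Hilbert--Schmidt for all $n$.
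\end{lem}

\noindent\textit{Proof.} Split $\xi_i$ into a bounded centered variable and a centered remainder of small variance. For $|f|\le1$, this splits $\xi(f)$ into a part bounded in $L^4$ and a part small in $L^2$, uniformly in $f$. So the variables $\xi(f)^2$, $|f|\le1$, are uniformly integrable.

Let $Z=\xi(f)$ with $f\in E_n^+$, $|f|\le1$, and let $Z_K=Z\mathbf 1\{|Z|\le K\}$. The covariance inequality for bounded variables gives
$$\Var\EE(Z_K|\sigma(E_0^-))=\Cov\big(\EE(Z_K|\sigma(E_0^-)),Z_K\big)\le4K^2\alpha(n).$$
Hence $\gamma(n)\le2K\sqrt{\alpha(n)}+\sup_f\|Z-Z_K\|_2$, and $\gamma(n)\to0$.

In particular $\|\Pi R_n\|\le\gamma(n)\to0$. A vector of $\bigcap_mE_m^-$ is then orthogonal to every $x_t$, so it is zero. Thus $X$ is purely non-deterministic in the linear sense, and $\log|A|\in L^1$ by the Szeg\H o--Kolmogorov theorem. Since the $R_n$ differ by operators of finite rank, each $\Pi R_n$ is a norm limit of finite rank operators, hence compact.

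Choose $n$ with $\|\Pi R_n\|<1$. The addition map $T:E_0^-\oplus E_n^+\to\ell^2$ is bounded below, so its range is closed. The range has finite codimension, because the $x_t$ span $\ell^2$. Hence $S=TT^*=\Pi+R_n$ is invertible modulo operators of finite rank. Now
$$S(R_n-Q)=S^2-S=\Pi R_n+R_n\Pi .$$
This proves the statements on $Q-R_n$ for this $n$, and therefore for all $n$. \fin

Non-Gaussianity enters through the following form of Stein's characterization.

\begin{lem}\label{leT}
If $\xi_0$ is not Gaussian, there is $\varphi\in C_c^\infty(\RR)$ such that
$$\EE\varphi(\xi_0)=0,\qquad\EE\varphi'(\xi_0)=0,\qquad\EE\xi_0\varphi(\xi_0)=1 .$$
\end{lem}

\noindent\textit{Proof.} Otherwise the third linear functional vanishes on the common kernel of the first two. Then there are real $a,b$ with $\EE\xi_0\varphi(\xi_0)=a\EE\varphi'(\xi_0)+b\EE\varphi(\xi_0)$ for all $\varphi\in C_c^\infty$. By a cut-off, this extends to $\varphi(x)=e^{itx}$. The characteristic function $\chi$ of $\xi_0$ then solves $\chi'(t)=(ib-at)\chi(t)$, so $\xi_0$ is Gaussian. \fin

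In A.5 and A.6, the constants $C$ and those implied by $O(\cdot)$ depend only on $\varphi$ and on the law of $\xi_0$.

Let $X$ be strongly mixing. If the filter is outer, then $J_+-R_1$ is compact by Lemma \ref{leL}. So are
\begin{equation}\label{outer}
R_1J_-=-(J_+-R_1)J_-\qquad\text{and}\qquad(\Id-R_1)J_+=(J_+-R_1)J_+ .
\end{equation}
By \eqref{hank} and (V.3), $w\in\VMO$. Since $u=\pm1$, Lemma \ref{lePh} gives (F.1).

Now assume (I.1). Write $\pi_{il}=\langle\Pi e_i,e_l\rangle$, and let $\hat\xi_i=\xi(\Pi e_i)=\sum_l\pi_{il}\xi_l$ be the best linear estimate of $\xi_i$ from the past of $X$. Fix $k\ge1$ and a finitely supported $y\in\ell^2$, carried by $(-\infty,-k]$, with $|y|=1$. Consider the $\sigma(E_0^-)$-measurable variable
$$T=\sum_iy_i\,\varphi(\hat\xi_i).$$
We show that $T$ has bounded variance and is correlated with $\xi(Qy)$, although $\xi(Qy)$ is orthogonal to all linear functions of the past.

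\medskip\noindent\textit{Step 1: $\Var T\le C$.} Let
$$G_l=\frac{\partial T}{\partial\xi_l}=\sum_i\pi_{il}\,y_i\,\varphi'(\hat\xi_i),\qquad s_l=\sum_i|y_i|\,\pi_{il}^2 .$$
Since $\Pi$ is a contraction, $\sum_lG_l^2\le C$. The matrix $(\pi_{il}^2)$ has row and column sums at most one, so $\sum_ls_l^2\le1$. Also $|\partial^2T/\partial\xi_l^2|\le Cs_l$.

Let $T^{(l)}$ and $G_l^{(l)}$ be the values of $T$ and $G_l$ when $\xi_l$ is replaced by $0$. Taylor's formula gives
$$|T-T^{(l)}|\le|\xi_l|\,|G_l^{(l)}|+Cs_l\xi_l^2,\qquad|G_l^{(l)}|\le|G_l|+Cs_l|\xi_l| .$$
The variable $G_l^{(l)}$ is independent of $\xi_l$, and $\EE\xi_0^4<\infty$. By the Efron--Stein inequality,
$$\Var T\le\sum_l\EE(T-T^{(l)})^2\le C\sum_l\big(\EE G_l^2+s_l^2\big)\le C .$$

\medskip\noindent\textit{Step 2: the covariance with $\xi(Qy)$.} Put $f=Qy$. Since $\Pi f=0$, we have $\sum_lf_lG_l=0$. Hence
$$\EE[T\xi(f)]=\sum_lf_l\,\EE[\xi_lT-G_l]=\sum_{i,l}y_if_l\,m_{il},\qquad m_{il}=\EE\big[\xi_l\varphi(\hat\xi_i)-\pi_{il}\varphi'(\hat\xi_i)\big].$$
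Write $\hat\xi_i=Z+\pi_{il}\xi_l$, with $Z$ independent of $\xi_l$. Both $\EE\xi_l\varphi(\hat\xi_i)$ and $\pi_{il}\EE\varphi'(\hat\xi_i)$ equal $\pi_{il}\EE\varphi'(Z)+O(\pi_{il}^2)$. So $|m_{il}|\le C\pi_{il}^2$. Moreover, for $i\le-k$,
$$\sum_{l\ne i}\pi_{il}^2=\pi_{ii}(1-\pi_{ii})\le d_i\le d_{-k}.$$
By the Cauchy--Schwarz inequality, the terms with $i\ne l$ contribute at most
$$C\Big(\sum_{i\ne l}y_i^2\pi_{il}^2\Big)^{1/2}\Big(\sum_{i\ne l}f_l^2\pi_{il}^2\Big)^{1/2}\le C\sqrt{d_{-k}} .$$
On the diagonal, $\|\hat\xi_i-\xi_i\|_2=\sqrt{d_i}$, so Lemma \ref{leT} gives $m_{ii}=1+O(\sqrt{d_i})$. Since $\langle y,f\rangle=|Qy|^2$, we obtain
\begin{equation}\label{key}
\Cov\big(T,\xi(Qy)\big)=|Qy|^2+O\big(\sqrt{d_{-k}}\big).
\end{equation}

\medskip\noindent\textit{Step 3: conclusion.} Write $Qy=R_ny+(Q-R_n)y$. By Step 1, the left side of \eqref{key} is at most $C(\gamma(n)+|(Q-R_n)y|)$. Let $J_k$ be the projection onto the coordinates $i\le-k$. Taking the supremum over $y$,
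$$\|QJ_k\|^2\le C\big(\gamma(n)+\|(Q-R_n)J_k\|+\sqrt{d_{-k}}\big).$$
As $k\to\infty$, the last two terms vanish, by the compactness of $Q-R_n$ and by \eqref{cd}. Letting $n\to\infty$ next, we get $\|QJ_k\|\to0$. So $QJ_-$ is compact, and so is $R_1J_-$, by Lemma \ref{leL}.

By \eqref{hank}, $\Gamma_u^+$ and $\Gamma_w^+$ are compact. Time reversal gives the same for $\Gamma_w^-$ and $\Gamma_u^-$. Now (V.3) and Lemma \ref{lePh} give (F.1). \fin

\apx{A.6.}{Proof of Theorem \ref{thB}(i)}

Let $X$ be absolutely regular, so that Lemma \ref{leL} applies. Fix $n$ with $\beta(n)<1/2$, and write $R=R_n$. Given a function $T$ of the past and of the future, let $T^*$ be the same function with the future taken from an independent copy of the process. For every $D>0$,
\begin{equation}\label{test}
\PP\{T\le D/2\}+\PP\{T^*>D/2\}\ge1-\beta(n)>1/2 .
\end{equation}

\medskip\noindent\textit{Step 1: if $\EE\xi_0^4<\infty$, then $\Pi R$ is Hilbert--Schmidt.} Let $\lambda_k$ be the non-zero singular values of the compact operator $\Pi R$. There are orthonormal families $f_k\in E_0^-$ and $g_k\in E_n^+$ with $\langle f_k,g_k\rangle=\lambda_k$. For a finite set of indices $k$, put
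$$T=\sum_k\lambda_k\,\xi(f_k)\,\xi(g_k),\qquad D=\sum_k\lambda_k^2 .$$
Then $T^*$ has mean $0$ and variance $D$. The variable $T$ has mean $D$, and it is a quadratic form in the $\xi_i$ whose matrix has squared Hilbert--Schmidt norm $D$. So $\Var T\le(1+\EE\xi_0^4)D$. By Chebyshev's inequality and \eqref{test}, $D\le C$. This proves the claim.

\medskip\noindent\textit{Step 2: if $\xi_0$ is not Gaussian, then $\sum_{i\le0}c_i<\infty$.} Under either hypothesis of the theorem, there are $b_i\ge0$ such that
\begin{equation}\label{comp}
d_i\le2c_i+b_i\quad(i\le0),\qquad\sum_{i\le0}b_i<\infty .
\end{equation}
Indeed, $d_i=0$ for $i\le0$ if the filter is outer. Under (I.1), take $b_i=2|(Q-R)e_i|^2$ and use Step 1 and Lemma \ref{leL}.

Suppose that $\sum_{i\le0}c_i=\infty$, and fix $D\ge1$. We first select indices on which $Q$ and $R$ have almost no interaction. We claim that there are finite sets $S=S_k\subset(-\infty,-k]$ such that, as $k\to\infty$,
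\begin{equation}\label{sparse}
\sum_{i\in S}c_i\to D,\qquad\sum_{i,l\in S}\big(Q_{il}^2+R_{il}^2\big)\to0 .
\end{equation}
Take a finite set $I\subset(-\infty,-k]$ with $\Sigma:=\sum_Ic_i\ge kD$. By \eqref{comp}, $\sum_I(c_i+d_i)\le4\Sigma$ for large $k$. Keep each index of $I$ independently with probability $D/\Sigma$. The first sum in \eqref{sparse} then has mean $D$ and variance at most $Dc_{-k}$.

Recall that $Q_{ii}=\sum_lQ_{il}^2=d_i$ and $R_{ii}=\sum_lR_{il}^2=c_i$. So in the second sum, the terms with $i\ne l$ have total expectation at most $4D^2/\Sigma\le4D/k$. The terms with $i=l$ have total expectation at most $4D\max(c_{-k},d_{-k})$. Hence \eqref{sparse} holds in probability, and it holds for some deterministic choice of the $S_k$.

For these sets, consider
$$T=\sum_{i\in S}\varphi(\hat\xi_i)\,\eta_i,\qquad\hat\xi_i=\xi(\Pi e_i),\quad\eta_i=\xi(Re_i),$$
with $\varphi$ from Lemma \ref{leT}. The $\hat\xi_i$ belong to the past and the $\eta_i$ to the future. Thus $T^*=\sum_S\varphi(\hat\xi_i)\eta_i^*$, where $\eta^*$ is a copy of $\eta$ independent of $(\xi_l)$.

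Let $\mc G=\sigma(\xi_l:l\notin S)$. For $i\in S$ write
$$\hat\xi_i=\xi_i-\zeta_i-\eps_i,\qquad\zeta_i=\sum_{l\notin S}Q_{il}\xi_l,\quad\eps_i=\sum_{l\in S}Q_{il}\xi_l .$$
The function $\psi(t)=\EE\varphi(\xi_0-t)$ satisfies $\psi(0)=\psi'(0)=0$, so $|\psi(t)|\le Ct^2$. Put
$$\Phi_i=\varphi(\xi_i-\zeta_i)-\psi(\zeta_i).$$
Given $\mc G$, the pairs $(\Phi_i,\xi_i)$, $i\in S$, are independent and centered, and $|\Phi_i|\le C$. If the filter is outer, then $\zeta_i=\eps_i=0$ and $\varphi(\hat\xi_i)=\Phi_i$. Under (I.1) we have $\EE\zeta_i^4\le Cd_i^2=CQ_{ii}^2$, so
$$\sum_{i\in S}\EE\big(\varphi(\hat\xi_i)-\Phi_i\big)^2\le C\sum_{i\in S}\big(\EE\eps_i^2+\EE\zeta_i^4\big)\le C\sum_{i,l\in S}Q_{il}^2\to0 .$$
Since $\sum_S\EE\eta_i^2\to D$, the Cauchy--Schwarz inequality lets us replace $\varphi(\hat\xi_i)$ by $\Phi_i$ in $T$ and in $T^*$, with errors that tend to zero in $L^1$.

The $\Phi_i$ are uncorrelated, so $\EE(\sum_S\Phi_i\eta_i^*)^2\le C\sum_Sc_i$. Hence $\limsup_k\PP\{T^*>D/2\}\le C/D$. For $T$, we decompose
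$$\sum_{i\in S}\Phi_i\eta_i=\sum_{i\in S}\Phi_i\sum_{l\notin S}R_{il}\xi_l+\sum_{i,l\in S,\ i\ne l}R_{il}\Phi_i\xi_l+\sum_{i\in S}c_i\Phi_i\xi_i=:T_1+T_2+T_3,$$
and condition on $\mc G$.
\begin{itemize}
\item The inner sums in $T_1$ are $\mc G$-measurable, so $\EE T_1^2\le C\sum_Sc_i$.
\item Two terms of $T_2$ are orthogonal unless they involve the same unordered pair of indices. So $\EE T_2^2\le C\sum_{i,l\in S}R_{il}^2\to0$.
\item The conditional variance of $T_3$ is at most $C\sum_Sc_i^2\to0$. By Lemma \ref{leT}, its conditional mean is $\sum_Sc_i(1+O(|\zeta_i|))$. Since $\EE|\zeta_i|\le\sqrt{d_{-k}}$, we get $T_3\to D$ in $L^1$.
\end{itemize}
Hence $\limsup_k\PP\{T\le D/2\}\le C/D$. For large $D$, the two bounds contradict \eqref{test}. This proves the claim of Step 2.

\medskip\noindent\textit{Step 3: conclusion.} Under (I.1), Step 2 and \eqref{comp} show that $RJ_-$ and $QJ_-$ are Hilbert--Schmidt. So are $\Gamma_w^+$ and $\Gamma_u^+$, by \eqref{hank}, and $\Gamma_u^-$ and $\Gamma_w^-$, by time reversal.

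If the filter is outer, then $\Pi R=J_-R$ is Hilbert--Schmidt, by Step 1 for Gaussian noise and by Step 2 otherwise. Lemma \ref{leL} and \eqref{outer} show that $\Gamma_w^+$ and $\Gamma_w^-$ are Hilbert--Schmidt, while $u=\pm1$.

In both cases $u,w\in W^{1/2}$, and Lemma \ref{lePh} gives (F.2). \fin

\apx{A.7.}{Proof of Propositions \ref{prF} and \ref{prE}}

Both proofs use a category argument. Let $\mc B$ be the completion of the real polynomials in $z$ for the norm
$$\sum_j|f_j|+\Big(\sum_jjf_j^2\Big)^{1/2}\ \ \text{(Proposition \ref{prF})},\qquad\sup_{\TT}|f|\ \ \text{(Proposition \ref{prE})}.$$
Both are Banach algebras; for the first, use $\sqrt{j+k}\le\sqrt j+\sqrt k$. Every $A$ in the open set $\mc O=\{A\in\mc B:\|A-1\|<1\}$ is $e^g$ with $g\in\mc B$. So it is outer and has the regularity required in the proposition.

Write $\omega_A(n)$ for the coefficient $\beta(n)$ of the filter $A$ in the first case, and for $\alpha(n)$ in the second. It suffices to prove:
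\begin{equation}\label{near}
\text{for every $n\ge1$ there is $G\in\mc B$, arbitrarily close to $1$, with }\omega_G(n)>1/5 .
\end{equation}
Indeed, convergence in $\mc B$ implies convergence of the finite-dimensional laws of $X$. Thus $A\mapsto\omega_A(n)$ is lower semicontinuous, and $\mc O_n=\{A\in\mc O:\omega_A(n)>1/5\}$ is open.

The inverses $1/P_0$ of polynomials are dense in $\mc O$. If $P_0$ has degree $q$, the process with filter $G$ is a moving average of order $q$ of the process with filter $G/P_0$. Hence $\omega_{G/P_0}(n)\ge\omega_G(n+q)$, and \eqref{near} shows that $\mc O_n$ is dense in $\mc O$. By Baire's theorem, $\bigcap_n\mc O_n$ is not empty.

\medskip\noindent\textit{Proof of \eqref{near} when (I.2) fails.} Let $H(t)$ be the Hellinger distance between the laws of $\xi_0$ and $\xi_0+t$, that is, the $L^2$ distance between the square roots of their densities with respect to a dominating measure. The function $H$ is even, subadditive and lower semicontinuous.

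If $\liminf_{t\to0}H(t)/|t|$ were finite, these properties would give $H(t)\le C|t|$ for all $t$. Translation would then be continuous in total variation, so $\xi_0$ would have a density $p$. The difference quotients of $\sqrt p$ would be bounded in $L^2$, and (I.2) would hold. Therefore $H(t)/|t|\to\infty$ as $t\to0$; compare \citep{She}.

Take $G=1+\eps z^N$, with $0<\eps<1$ and $N\ge n$. This filter is outer, so the $\xi_i$, $i\le0$, belong to the past. The pairs $(\xi_{t-N},\,\xi_t+\eps\xi_{t-N})$, $n\le t\le N$, are i.i.d., and their second components belong to the future. Let $\Delta\le2$ be the squared Hellinger distance between the law of one pair and the product of its marginals. The triangle inequality gives
$$\Delta\ge\tfrac14\,\EE H^2\big(\eps(\xi_0-\xi_1)\big),$$
so $\Delta/\eps^2\to\infty$ as $\eps\to0$, by Fatou's lemma. Choose $N=\lceil(\eps\sqrt\Delta)^{-1}\rceil$. Then $N\Delta\to\infty$ and $N\eps^2\to0$. Hence $\|G-1\|\to0$, while $\beta(n)\ge1-(1-\Delta/2)^{N-n+1}\to1$.

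\medskip\noindent\textit{Proof of \eqref{near} when there is no exponential moment.} Fix $n$ and $0<\eps<1$. Changing the sign of the noise if necessary, we may assume that $e^{\delta x}\bar F(x)$ is unbounded for every $\delta>0$, where $\bar F(x)=\PP\{\xi_0>x\}$. Let $\mc N$ be a standard Gaussian variable independent of $\xi_0$, and let $S=|\mc N|/\eps$. Choose $t_0>0$, and then $\delta>0$, such that
$$(1+\delta)\,\EE e^{\delta(t_0+1+S)}-\PP\{S\le t_0\}<1/100 .$$
By nearly maximizing $e^{\delta x}\bar F(x)$ over half-lines $(-\infty,x_0]$, we find arbitrarily large $x$ such that $\bar F(x-t)\le(1+\delta)e^{\delta t}\bar F(x)$ for all $t\ge0$. With $y=x-t_0$, this gives
\begin{equation}\label{gap}
\PP\{|\xi_0-y|\le S\}\le\EE\big[\bar F(y-S-1)-\bar F(y+S)\big]<\bar F(x)/100\le\bar F(y)/100 .
\end{equation}
If $x$ is large, there is an integer $K$ such that the event $\Omega_1=\{\max_{-K<i\le0}\xi_i>y\}$ has probability in $[0.4,0.6]$. Then $K\bar F(y)\le-\log0.4<1$.

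Let $\theta(z)=\big((2z-1)/(2-z)\big)^N$ and $G=1+\eps z^{n+K}\theta$. Then $\|G-1\|=\eps$ and $G$ is outer, so $\Omega_1$ belongs to the past of the corresponding process $X$. Since $|\theta|=1$ on $\TT$, the shifts of the sequence $(\theta_k)$ are orthonormal. For $-K<i\le0$ it follows that
$$Z_i:=\frac1\eps\sum_{k\ge0}\theta_kX_{i+n+K+k}=\xi_i+\frac{\mc N_i}\eps,\qquad\mc N_i=\sum_{k\ge0}\theta_k\xi_{i+n+K+k}.$$
The $Z_i$ belong to the future from time $n$, and $\mc N_i$ is independent of $\xi_i$.

The argument of $(2e^{it}-1)/(2-e^{it})$ is analytic in $t$ and is not linear. By van der Corput's lemma, $\max_k|\theta_k|\to0$ as $N\to\infty$. So $\mc N_i$ converges in law to $\mc N$, by the Lindeberg theorem. For large $N$, \eqref{gap} and the portmanteau theorem give
$$\PP\{|\xi_i-y|\le|\mc N_i|/\eps\}<\bar F(y)/100 .$$
Hence $\Omega_2=\{\max_{-K<i\le0}Z_i>y\}$ differs from $\Omega_1$ by an event of probability less than $1/100$. We conclude that
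$$\alpha(n)\ge\Cov(\mathbf 1_{\Omega_1},\mathbf 1_{\Omega_2})\ge0.24-0.01>1/5 .$$
\fin

\apx{A.8.}{Proof of Corollaries \ref{coC} and \ref{coN}}

For a causal filter, $u$ is inner and $QJ_-$ is the orthogonal projection onto $H^2\ominus uH^2$. It is compact only if this space has finite dimension, that is, only if $u$ is a finite Blaschke product. Such a product is smooth. So $u\in\mc X$ if and only if $u$ is a finite Blaschke product.

In that case, $w=uh/\bar h$ belongs to $\mc X$ if and only if $h/\bar h$ does. By Lemma \ref{lePh} and the two theorems applied to the outer filter $h$, this is the condition for the Gaussian version. Corollary \ref{coC} follows.

Now let $A$ be continuous and without zeros on $\TT$. Then $A=z^ke^g$ with $g$ continuous, which gives (F.1) and part (i) of Corollary \ref{coN}.

If $A\in W^{1/2}$, then $g\in W^{1/2}$ by \eqref{doug}, since $g$ is locally a Lipschitz function of $z^{-k}A$. Conversely, let $A=Pe^{g_1}$ with $g_1\in W^{1/2}$. Then $1/P=e^{g_1}/A$ is integrable by (V.1), so $P$ has no zero on $\TT$ and $\operatorname{Re}g_1$ is bounded. The exponential is Lipschitz on left half-planes, so $A\in W^{1/2}$. This proves (ii).

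For $s>1/2$, the space $W^s$ is an algebra of continuous functions, stable under harmonic conjugation and under composition with smooth maps. So $u,w\in W^s$ when $A\in W^s$ has no zeros. A polynomial factor multiplies the phases by smooth functions. The two sums in \eqref{rate} are therefore $o(m^{1-2s})$, which proves (iii). \fin

\apx{A.9.}{Proof of Corollary \ref{coZ}}

By Corollary \ref{coN}(iii), $\eta_n:=m_n\beta(l_n-d+2)\to0$. Apply the definition of $\beta$ to one block after another, as in \citep{Ebe}. The joint law of the shortened blocks $(Y'_{n,j})_{j\le m_n}$ is then within $\eta_n$, in total variation, of that of independent copies. The same holds for the full blocks of even index, and for those of odd index.

By (B.2) and Chebyshev's inequality, applied to each parity, shortening the blocks changes $Z_n(f)$ and $Z_n^*(f)$ by $o_{\PP}(1)$. So $Z_n$ and $Z_n^*$ have the same finite-dimensional limits.

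Since $Z_n^*$ converges to a tight limit, it is asymptotically equicontinuous for a semi-metric that makes $\mc F$ totally bounded \citep[Theorem 1.5.7]{VW}. For partial sums of i.i.d.\ random vectors, $\PP\{\|S_j\|>t\}\le3\PP\{\|S_k\|>t/10\}$ whenever $j\le k$ \citep{MS}. We apply this to the modulus of continuity over finite subclasses, and let these increase to $\mc F$. It follows that the even and odd parts of $Z_n^*$ are asymptotically equicontinuous. By the total variation bound, so are the even and odd parts of $Z_n$, and hence $Z_n$ itself. \fin

\end{document}
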